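# When Are Cluster Formulations for Cyclic Crew Rostering Tight? A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine for which roster rules the cluster formulations of Breugem, Dollevoet and Huisman for the Cyclic Crew Rostering Problem (CCRP) are asymptotically exact. We fix any finite set of local rules, hard or with bounded penalties, and consider schedules of $n$ cells with boundedly many different labels. A bound is asymptotically exact if, for every $\varepsilon>0$ and large $n$, it is met up to $\varepsilon n$ by a roster that leaves at most $\varepsilon n$ cells open. The answer depends on a single parameter, the *lock number* $\kappa$ of the rules. If $\kappa=1$, clusters of $O(1/\varepsilon)$ consecutive cells suffice. If $\kappa=2$, no clustering with clusters of sublinear size suffices, but subset-row inequalities on $O(1/\varepsilon)$ duties close the gap. If $\kappa\ge3$, a linear gap survives these inequalities as well. In that case no polynomial-time bound is asymptotically exact unless P = NP, provided that locks can be computed efficiently, as they can when the penalties take finitely many rational values. The negative results let the attributes of a duty depend on the label of its cell, and use a cell type to which no rule applies. For threshold rules with free coefficients, we express $\kappa$ through the edge connectivity of the constraints.

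**2012 ACM Subject Classification** Applied computing → Transportation; Theory of computation → Rounding techniques

**Keywords and phrases** Crew Planning, Column Generation, Integrality Gap, Subset-Row Inequalities, Ramsey Theory

## 1 Introduction

Public transport operators commonly organize their crews in cyclic rosters. A basic schedule fixes the days off and the kind of work on the other days, and the duties are then placed in its cells. The placement has to respect rules on rest and workload, and it should be attractive to the employees. This is the Cyclic Crew Rostering Problem (CCRP). Its exact solution relies on strong linear relaxations.

Assignment, flow and set partitioning models have all been used for the CCRP [4, 13, 20]. Breugem, Dollevoet and Huisman [3] introduce a family of formulations, one for each partition of the cells into *clusters*, which contains the assignment and set partitioning models. They prove that the bound can only improve when more constraints fall inside clusters, and they observe large improvements on data from Netherlands Railways (NS). Their theorem compares the formulations with one another. It leaves open whether any of them comes close to an actual roster, and what should be done if none does.

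For other set partitioning problems, answers are known in individual cases. [2] proves asymptotic tightness for vehicle routing on random inputs. For bin packing the additive gap is at most logarithmic [18, 14], although it is unbounded [7]. Vector packing admits an approximation scheme when the items form boundedly many chains [5], but not for general two-dimensional items [24, 22]. Closest to our positive result is the work of Kahn [16] and Kahn and Kayll [17] on hypergraphs with bounded edge size. They round fractional solutions that put little weight on every pair of vertices, or little weight on every triple while satisfying local matching conditions. These are hypotheses on the fractional solution, and an optimal solution need not satisfy them.

In this paper, we give a condition on the *rules* that is both necessary and sufficient. The rules are local and their finite penalties are bounded, but they need not be linear, monotone or continuous. To each rule set we attach a lock number $\kappa$. Informally, this is the largest number of cells that the rules can force to make a common choice among unboundedly many alternatives. For instances with boundedly many cell labels, we show that the formulations of [3] can be asymptotically exact precisely when $\kappa=1$. With the subset-row inequalities of Jepsen et al. [15], they can be asymptotically exact precisely when $\kappa\le2$. For $\kappa\ge3$ the problem is NP-hard to approximate, under a mild computability assumption. Under that assumption, and unless P = NP, one formulation is therefore universal: whenever any polynomial-time bound is asymptotically exact, so is the bound from short intervals and small subset-row inequalities.

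The boundary between two and three recalls the dichotomy for graph factors of Kirkpatrick and Hell [19]. Our main new tool is a decomposition that reduces long roster sequences to interchangeable pieces of at most $\kappa$ duties. It uses Ramsey's theorem [21] in the standard way, to obtain homogeneous subsequences. We select the pieces with a simplified form of the matching rounding of [6], which was applied to vector packing in [1]. The results are asymptotic, and the instance size from which the rounding guarantee holds is very large.

The paper proceeds as follows. Section 2 describes the model and the formulations, and Section 3 introduces locks. The trichotomy is derived in Section 4. In Section 5, we compute the lock number of practical rules. Section 6 concludes, and Appendix A contains the proofs.

## 2 Modeling the Cyclic Crew Rostering Problem

We separate the rules, which are fixed, from the instance, which grows. Section 2.1 defines both, and Section 2.2 recalls the formulations. We write $[N]=\{1,\dots,N\}$.

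### 2.1 Rules and Instances

Let $\Sigma$ be a finite set of *cell types*, such as "Monday, early duty" or "Sunday, day off". Let $U$ be any non-empty set of *attribute values*, such as vectors of start time, end time and length. A *rule* is a pair $(p,g)$ of a pattern $p\in\Sigma^\rho$ and a penalty function
$$g:U^\rho\to[0,1]\cup\{\infty\}.$$
The value $\infty$ expresses a hard constraint. The function may ignore some arguments, so the cells that it relates need not be adjacent. A *rule set* $\Gamma$ is a finite list of rules. We assume that $\Sigma$ contains a neutral type $\bot$ that occurs in no pattern. This assumption is used only for the negative results.

An *instance* consists of a cyclic sequence of $n$ cells, which is the basic schedule read row by row, and a set $D$ of $n$ duties. Days off are filled with dummy duties. Each cell has a *label*. A label $\lambda$ specifies a type, a set $D_\lambda\subseteq D$ of admissible duties, and a map $a_\lambda:D_\lambda\to U$. Wherever consecutive cells spell the pattern of a rule $(p,g)$, there is a *roster constraint*. Its penalty is $g$ evaluated at the attributes of the duties in those cells.

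As in the general framework of [3, Section 2.2], the data that enter a constraint may thus depend on both the cell and the duty. We keep the number of labels bounded as $n$ grows. This reflects that the rows of a cyclic roster do not belong to individual employees.

A *roster* assigns distinct admissible duties to some of the cells, and leaves the other cells *open*. Its cost is the total penalty of the constraints that contain no open cell. It is an *$\varepsilon$-roster* if at most $\varepsilon n$ cells are open, and *complete* if none is. In statements about algorithms, an instance is given by the tables of its penalties, whose finite entries are assumed to be rational.

### 2.2 Mathematical Formulations

A *clustering* $K$ is a partition of the cells. A *roster sequence* for $k\in K$ assigns distinct admissible duties to all cells of $k$, such that the constraints contained in $k$ have finite total penalty. Let $S_k$ be the set of these sequences and $c^k_s$ the penalty of $s\in S_k$. We also write $s$ for the set of its duties. Consider the linear program
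$$\min\ \sum_{k\in K}\sum_{s\in S_k}c^k_sx^k_s \tag{1}$$
$$\text{s.t.}\quad\sum_{s\in S_k}x^k_s=1\qquad\forall k\in K \tag{2}$$
$$\sum_{k\in K}\sum_{s\in S_k:\,d\in s}x^k_s=1\qquad\forall d\in D \tag{3}$$
with $x\ge0$. Its value $v_K$ ignores the constraints that are not contained in a cluster.

At the other extreme, each such constraint can be modeled by its convex hull. That is, we add a probability distribution on the admissible assignments of its cells with finite penalty, require its single-cell marginals to agree with $x$, and add its expected penalty to (1). We denote the resulting value by $\bar v_K$. The relaxation of [3], with flow-based or clique-based linking constraints, lies between $v_K$ and $\bar v_K$. We prove the positive results for $v_K$ and the negative results for $\bar v_K$, so both apply to it.

For a set $X\subseteq D$ of odd size, the *subset-row inequality* [15] reads
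$$\sum_{k\in K}\sum_{s\in S_k}\left\lfloor\frac{|s\cap X|}{2}\right\rfloor x^k_s\le\frac{|X|-1}{2}. \tag{4}$$
We write $v^h_K$ and $\bar v^h_K$ for the values after adding (4) for all $|X|\le h$. All four values are lower bounds on the cost of a complete roster. Infeasible programs have value $\infty$.

The *interval clustering* $K_\ell$ cuts the cycle into intervals of $\ell$ cells and at most one shorter interval. For fixed $\ell$, the programs defining $v_{K_\ell}$ and $v^\ell_{K_\ell}$ have polynomial size.

Finally, consider a lower bound that may depend on $\varepsilon$ and on a limit $L$ on the number of labels. We call it *asymptotically exact* for $\Gamma$ if, for all $\varepsilon>0$ and $L$, every sufficiently large instance with at most $L$ labels on which the bound has a finite value $v$ has an $\varepsilon$-roster of cost at most $v+\varepsilon n$.

## 3 Locks

Rounding is easy when parts of different roster sequences can be exchanged. A lock is an obstruction to such exchanges.

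For a word $w\in\Sigma^r$, let $G_w:U^r\to[0,\infty]$ be the total penalty of all occurrences of rules in $w$. Its finite values are at most $|\Gamma|r$. Given tuples $u^1,\dots,u^N\in U^r$ and an index vector $j\in[N]^r$, define the *crossover*
$$u(j)=\big(u^{j_1}_1,\dots,u^{j_r}_r\big).$$

▶ **Definition 1.** *The tuples $u^1,\dots,u^N$ form an $\eta$-lock of order $N$ on $I\subseteq[r]$ if there is a level $c\in[0,\infty)$ such that*

- *(L1) $G_w(u(j))\ge c$ for all $j$;*
- *(L2) $G_w(u^z)\le c+1/N$ for all $z\in[N]$;*
- *(L3) $G_w(u(j))\ge c+\eta$ whenever $j$ is not constant on $I$.*

*The set $I$ is lockable in $w$ if, for some $\eta>0$, it has $\eta$-locks of every order. The lock number $\kappa(\Gamma)$ is the supremum of $|I|$ over all words $w$ and all sets $I$ lockable in $w$.*

Subsets of lockable sets are lockable, and $\kappa(\Gamma)\ge1$. If all rules are hard, a lock is a list of feasible tuples in which every feasible crossover takes all of $I$ from one tuple.

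To illustrate the definition, consider one hard rule on two cells. A lock on both cells is an induced matching in the graph of compatible attribute values. A minimum rest time allows no lock of order two, because the duty that ends earlier is compatible with both successors. In contrast, suppose that a duty must start at the station where the previous one ended. If the number of stations is unbounded, this rule has locks of every order.

## 4 Theoretical Classification of Rule Sets

We first round fractional solutions when $\kappa\le2$, and then show that the conditions for doing so are necessary.

### 4.1 Rounding

Fix a word $w$ of length $\ell$ and tuples $u^1,\dots,u^N\in U^\ell$. A *box of width $M$* consists of a partition of $[\ell]$ into *blocks*, a set $J_B$ of $M$ indices for each block $B$, and a *price*. We require that $G_w(u(j))$ is at most the price whenever $j$ is constant on each block $B$, with its value in $J_B$. The pair $(B,J_B)$ is a *side* of the box. It *uses* the entries $(z,i)$ with $z\in J_B$ and $i\in B$.

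Within a box, the blocks can be combined freely. The following lemma says that almost every entry of a long list can be placed in a box with small blocks, at almost no extra cost.

▶ **Lemma 2.** *Suppose that no set of more than $\kappa$ positions is lockable in $w$, and let $\zeta\in(0,1)$. For every sufficiently large $M$ there is an $N_0$ with the following property. Every list $u^1,\dots,u^N$ of tuples of finite cost admits boxes of width $M$, with blocks of size at most $\kappa$, such that*

1. *no entry is used twice;*
2. *there are at least $((1-\zeta)N-N_0)/M$ boxes;*
3. *$M$ times the sum of their prices is at most $\sum_zG_w(u^z)+\zeta N$.*

We apply the lemma to roster sequences sampled from a fractional solution. If $\kappa\le2$, the resulting pieces are single duties or pairs. Choosing disjoint pieces is then a matching problem in a graph, and (4) supplies Edmonds' odd-set inequalities for it. This leads to the following theorem.

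▶ **Theorem 3.** *Let $\kappa(\Gamma)\le2$, $\varepsilon\in(0,1)$ and $\ell=\lceil10/\varepsilon\rceil$. Put $v=v_{K_\ell}$ if $\kappa(\Gamma)=1$, and $v=v^\ell_{K_\ell}$ if $\kappa(\Gamma)=2$. For every $L$ there is an $n_0$ such that every instance with $n\ge n_0$ cells, at most $L$ labels and $v<\infty$ has an $\varepsilon$-roster of cost at most $v+\varepsilon n$. For fixed $\Gamma$, $\varepsilon$ and $L$, such a roster can be found in randomized polynomial time.*

Note that $\ell$ depends only on $\varepsilon$. The rules affect $n_0$, but not the length of the intervals or the size of the inequalities.

### 4.2 Lower Bounds

A lock on two cells lets a roster simulate matching in a non-bipartite graph, and a lock on three cells lets it simulate exact cover. For a complexity statement, the locks must also be constructible. We call $\Gamma$ *effective* if there are a word, a set of three positions and an $\eta>0$ for which the following data can be computed in time polynomial in $N$: the level of an $\eta$-lock of order $N$, and the penalty of every rule occurrence at each of its crossovers.

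▶ **Theorem 4.** *For each of the following statements there are constants $\delta>0$ and $L$, depending only on $\Gamma$, for which it holds on instances with at most $L$ labels.*

- *(a) If $\kappa(\Gamma)\ge2$, there are arbitrarily large instances, each with a number $B$, in which every $\delta$-roster costs more than $B+\delta n$, whereas $\bar v_K\le B$ for every clustering $K$ whose clusters have at most $\delta n$ cells.*
- *(b) If $\kappa(\Gamma)\ge3$, the same holds with $\bar v^{\delta n}_K$ in place of $\bar v_K$.*
- *(c) If $\kappa(\Gamma)\ge3$ and $\Gamma$ is effective, it is NP-hard to distinguish instances with a complete roster of cost at most a given $B$ from instances in which every $\delta$-roster costs more than $B+\delta n$.*

*Moreover, $\Gamma$ is effective if $\kappa(\Gamma)\ge3$ and its rules take finitely many values, all rational or infinite.*

Parts (a) and (b) are unconditional, and the clusters in them need not consist of consecutive cells. Together with Theorem 3, we obtain the classification.

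▶ **Corollary 5.** *For instances with boundedly many labels, every rule set falls in exactly one of three cases.*

1. *$\kappa=1$. Interval clusterings are asymptotically exact.*
2. *$\kappa=2$. No clustering with clusters of $o(n)$ cells is asymptotically exact. Interval clusterings with subset-row inequalities of bounded size are.*
3. *$\kappa\ge3$. No clustering with clusters of $o(n)$ cells is asymptotically exact, even with all subset-row inequalities on $o(n)$ duties. If $\Gamma$ is effective and $\mathrm P\ne\mathrm{NP}$, no lower bound computable in polynomial time is asymptotically exact.*

The last assertion holds because such a bound, with $\varepsilon=\delta$, would be at most $B$ in the first case of Theorem 4(c) and larger than $B$ in the second.

## 5 Application to Practical Roster Constraints

In this section we make the lock number explicit. Section 5.1 treats rules that depend on a sum of coefficients, and Section 5.2 treats the rules of NS.

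### 5.1 Additive Rules

An *additive* rule has a non-empty *scope* of positions in its pattern, and its penalty is $\varphi(\sum_if_i)$, where $i$ ranges over the scope. The coefficient $f_i$ is a coordinate of the attribute value at position $i$. There is a separate coordinate for each rule and each position in its scope, and $U$ is the product of the ranges of these coordinates. We distinguish two kinds of additive rules.

- *Sharp rules.* The coefficients are arbitrary reals, and $\varphi$ is non-decreasing with a jump: $\varphi(b-)<\varphi(b+)$ for some $b$. Hard limits and fixed penalties are of this kind.
- *Smooth rules.* The coefficients range over compact intervals, and $\varphi$ is finite and continuous. An example is a penalty proportional to the excess over a target.

For a word $w$, let $H_w$ be the hypergraph on its positions with one edge, the scope, for each occurrence of a sharp rule. Two positions are *doubly connected* if every cut separating them is crossed by at least two edges. This is an equivalence relation.

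▶ **Theorem 6.** *Suppose that every rule is additive, and sharp or smooth. A set of positions is lockable in $w$ if and only if it lies in one doubly connected class of $H_w$. Hence $\kappa(\Gamma)$ is the supremum of the sizes of these classes.*

In particular, smooth rules have no effect on the lock number, however many there are.

### 5.2 The Rules of Netherlands Railways

Consider the constraints listed in [3, Section 5.1], with penalties scaled to $[0,1]$ and runs of days off of bounded length. The rest time, rest day and red weekend constraints each concern two successive duties. Each is a non-decreasing function of the end time of the first minus the start time of the second. On a given pair they therefore combine into one sharp rule, which we call the rest rule. The workload cap is a sharp rule on a row. The variation constraints are smooth, once their targets are absorbed in the coefficients.

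Table 1 gives the consequences of Theorem 6. Its third and fourth lines describe variants of the NS rules.

**Table 1** Lock numbers. Every line also includes the variation constraints.

| Rules | Structure of $H_w$ | $\kappa$ |
|---|---|---|
| Rest | paths | 1 |
| Workload cap | disjoint edges | 1 |
| Rest, and a continuous overtime penalty | paths | 1 |
| Rest, and a cap on the two weekend duties together | paths with disjoint doubled edges | 2 |
| Rest, and workload cap | the duties of a row are doubly connected | $\ge3$ |

Thus a hard workload cap and the rest rules are harmless separately, but not together. Replacing the cap by a continuous penalty restores asymptotic exactness.

The lines with $\kappa\le2$ cover actual duty data as a special case. The negative results are statements about free, label-dependent coefficients. They do not assert hardness when all coefficients are derived from one start and end time per duty. Furthermore, a finite set $U$ always gives $\kappa=1$. The classification therefore concerns guarantees that do not depend on the resolution of the data.

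## 6 Conclusion

We classified local roster rules by the asymptotic strength of their cluster formulations, for schedules with boundedly many labels. Short intervals suffice when no two cells can be locked. Subset-row inequalities are the remedy when pairs, but no triples, can be locked. A locked triple defeats both, and for effective rule sets it defeats every polynomial-time bound unless P = NP. For additive rules, the three cases can be read off from the connectivity of the sharp constraints.

Two questions remain. Our value of $n_0$ comes from Ramsey's theorem, and much better rates should be available for specific rules. It would also be useful to classify the complexity of the problem when every duty has the same attributes under all labels.

## A Proofs

### A.1 Proof of Lemma 2

Put $\eta=\zeta/(2\ell)$ and $p=\lceil\ell/\zeta\rceil$. Every sublist of an $\eta$-lock is an $\eta$-lock. Hence, for all large $M$, no set of more than $\kappa$ positions has an $\eta$-lock of order $M$. Fix such an $M\ge2/\zeta$.

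The *shape* of an index vector $j$ is the ordered partition $P=(B_1,\dots,B_{|P|})$ of $[\ell]$ into the level sets of $j$, listed by increasing value. Color each set of indices $z_1<\dots<z_\ell$ by recording, for every shape $P$, the cost of the crossover that takes $B_b$ from $u^{z_b}$ for all $b$. Finite costs are rounded down to a multiple of $1/M$, so the number of colors is bounded.

By Ramsey's theorem, there is an $N_0$ such that any $N_0$ indices contain $pM+\ell$ indices all of whose $\ell$-subsets have the same color. Call the first $pM$ of them a *run*. At most $\ell$ indices of the run can always be completed to an $\ell$-subset in which they are the smallest. Consequently, for each shape $P$ there is a value $c_P$ such that the crossovers of shape $P$ within the run either all have cost in $[c_P,c_P+1/M)$, or all have cost $c_P=\infty$. The shape $P_0$ with one block has $c_{P_0}<\infty$.

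Choose $P$ to minimize $c_P-\eta|P|$. Then
$$c_P\le c_{P_0}+\eta\ell,\qquad c_{P'}\ge c_P+\eta\quad\text{whenever }|P'|>|P|. \tag{5}$$
Split the run into consecutive sets $J_1<\dots<J_p$ of size $M$.

We claim that the blocks of $P$ have size at most $\kappa$. For $y\in[M]$, let $\tilde u^y$ take each block $B_b$ from the tuple with the $y$-th index of $J_b$. Consider a crossover of $\tilde u^1,\dots,\tilde u^M$ as a crossover within the run. Different blocks draw from disjoint sets $J_b$, in increasing order. Its shape is therefore $P$ if its index vector is constant on every block, and has more blocks than $P$ otherwise. By (5), the tuples $\tilde u^y$ form an $\eta$-lock of order $M$ and level $c_P$ on each block of $P$. The claim follows from the choice of $M$.

For $a=0,\dots,p-|P|$, form the box that gives block $B_b$ the index set $J_{a+b}$. Its price is $c_P+1/M\le c_{P_0}+\zeta$. These boxes use no entry twice, and their number is between $(1-\zeta)p$ and $p$. Every tuple of the run costs at least $c_{P_0}$. Hence $M$ times the sum of the prices is at most the cost of the run plus $\zeta pM$.

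Remove the run, and repeat until fewer than $N_0$ indices remain. Summing over the runs gives the three properties. ◀

### A.2 Proof of Theorem 3

Let $x$ be an optimal solution, of value $v$, and let $m=\lfloor n/\ell\rfloor$. We discard the short interval. The left-hand sides of (3) are then at most one, and any inequalities (4) that held still hold. The first lemma replaces $x$ by a family of sequences of bounded degree.

▶ **Lemma 7.** *There is an integer $R$, depending only on $\ell$, with the following property. Put $Q=(1+1/\ell)^2R$. For large $n$, there is a family $\mathcal F$ of at least $(1-1/\ell)Rm$ roster sequences, repetitions allowed and at most $R$ for each interval, such that*

1. *their total cost is at most $Rv+Rm/\ell$;*
2. *every duty lies in at most $Q$ of them;*
3. *if $x$ satisfies (4) for $|X|\le\ell$, then $\sum_{s\in\mathcal F}\lfloor|s\cap X|/2\rfloor\le Q(|X|-1)/2$ for every $X\subseteq D$ of odd size.*

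**Proof.** For each interval $k$, draw $R$ independent samples from $x^k$. For $X\subseteq D$, let $x(X)$ be the total weight of the sequences containing $X$, and let $Z(X)$ be the number of samples containing $X$. Then $Z(X)$ has mean $Rx(X)$ and variance at most $Rx(X)$.

Put $\theta=3^{-\ell}/\ell$. Call a duty $d$ *bad* if $|Z(X)-Rx(X)|>\theta R$ for some $X\ni d$. Since $\sum_{X\ni d}x(X)\le2^\ell$, Chebyshev's inequality shows that $d$ is bad with probability at most $2^\ell/(\theta^2R)$. Moreover, $\mathbb E\,Z(\{d\})^2\le2R^2$. By the Cauchy–Schwarz inequality, the expected number of samples containing a bad duty is at most
$$n\sqrt{2^{\ell+1}R}\,/\theta.$$
As $n\le2\ell m$, this is at most $Rm/(4\ell)$ for a suitable $R$. Thus more than $Rm/\ell$ samples contain a bad duty with probability at most $1/4$.

The total cost of the samples has mean at most $Rv$ and variance at most $Rm(|\Gamma|\ell)^2$. For large $n$, it exceeds $Rv+Rm/\ell$ with probability at most $1/4$. Fix an outcome in which neither event occurs, and let $\mathcal F$ consist of the samples without bad duties. Every duty lies in at most $(1+\theta)R$ members of $\mathcal F$, so only the third property remains.

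Let $|X|\ge3$ be odd. If $X$ contains a bad duty, the degree bound shows that the sum is at most $(1+\theta)R(|X|-1)/2$. If $|X|>\ell$, it shows that the sum is at most $(1+\theta)R|X|/2\le Q(|X|-1)/2$. In the remaining case we use the identity $\lfloor a/2\rfloor=\sum_{i\ge2}\binom ai(-2)^{i-2}$. It bounds the sum by
$$\sum_{X'\subseteq X,\ |X'|\ge2}(-2)^{|X'|-2}Z(X').$$
Replacing each $Z(X')$ by $Rx(X')$ gives $R$ times the left-hand side of (4), and changes the expression by at most $3^\ell\theta R=R/\ell$. Hence the sum is at most $R(|X|-1)/2+R/\ell\le Q(|X|-1)/2$. ◀

The second lemma selects a matching that takes the right share of almost every large class of edges. Its proof adapts the merging idea of [6].

▶ **Lemma 8.** *For every $\xi>0$ there is an $M_0$ with the following property. Let $y$ lie in the matching polytope of a multigraph whose edge set $E$ is partitioned into classes $F$ of $M\ge M_0$ edges each. Then there is a matching $W$ with $\sum_F\big||W\cap F|-y(F)\big|\le\xi|E|$.*

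**Proof.** Write $y$ as a convex combination of matchings, and draw $2^h$ matchings independently from it. Their average $\hat y$ satisfies $\mathbb E\|\hat y-y\|_1\le2^{-h/2}|E|$.

We merge two matchings $W_1,W_2$ as follows. Their symmetric difference consists of alternating paths and cycles. By deleting at most $2|E|/b$ edges, we cut it into components of at most $b$ edges. We keep $W_1\cap W_2$, and in each component independently we keep either the edges of $W_1$ or those of $W_2$, with equal probability. The result $W$ is a matching.

The mean of $|W\cap F|$ is $(|W_1\cap F|+|W_2\cap F|)/2$ minus half the number of edges deleted from $F$. Its variance is at most $bM$. Therefore
$$\mathbb E\sum_F\left||W\cap F|-\frac{|W_1\cap F|+|W_2\cap F|}{2}\right|\le\Big(\frac1b+\sqrt{\frac bM}\Big)|E|.$$
Merge the $2^h$ matchings in pairs, in $h$ rounds. The expected error of the final matching is at most $\big(2^{-h/2}+h/b+h\sqrt{b/M}\big)|E|$. Choosing $h$, then $b$, and then $M_0$ makes this at most $\xi|E|/2$. The construction thus succeeds with probability at least $1/2$. ◀

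We now prove the theorem. Put $\zeta=1/\ell$ and $\xi=1/(\ell^2R)$. Choose $M\ge\ell R$ large enough for Lemma 8, and for Lemma 2 with every word in $\Sigma^\ell$. Let $N_0$ be the largest constant that Lemma 2 gives for these words.

*Boxes.* Group the intervals by their sequence of labels. There are at most $L^\ell$ groups. Apply Lemma 2 to the attribute tuples of the members of $\mathcal F$ in each group. Let $\beta$ be the total number of boxes. For large $n$,
$$(1-3\zeta)Rm\le(1-\zeta)|\mathcal F|-L^\ell N_0\le M\beta\le Rm. \tag{6}$$

*The graph.* For each side $(B,J_B)$ and each $z\in J_B$, the duties that sequence $z$ has at the positions in $B$ form a *piece*. A piece with two duties becomes an edge between them. A piece with one duty becomes an edge from that duty to a new pendant vertex. The sides partition the edge set $E$ into classes of size $M$, and $|E|\le\ell Rm$.

Give every edge the weight $y_e=1/Q$. By Edmonds' theorem [8], $y$ lies in the matching polytope if its degrees are at most one and $y(E[X])\le(|X|-1)/2$ for every vertex set $X$ of odd size. The pieces of one sequence are disjoint, so the degree bounds follow from Lemma 7.

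Suppose that $X$ consists of duties. If $\kappa=1$, it spans no edge. If $\kappa=2$, each $s\in\mathcal F$ contributes at most $\lfloor|s\cap X|/2\rfloor$ edges to $E[X]$, and Lemma 7 applies.

Suppose instead that $X$ contains a pendant vertex. If its neighbor is outside $X$, the degree bounds on the other $|X|-1$ vertices suffice. Otherwise, removing both vertices loses weight at most one, and induction on $|X|$ applies. Hence $y$ lies in the matching polytope. Let $W$ be the matching given by Lemma 8.

*Assembly.* For each box, take the minimum of $\lfloor M/Q\rfloor$ and the numbers $|W\cap F|$ over its sides $F$. Form that many new sequences, each from one unused piece of $W$ on every side. No duty is used twice, since $W$ is a matching. Every duty keeps its position and its label. Each new sequence is therefore admissible for every interval of its group, and costs at most the price of its box.

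A group of $m'$ intervals has at most $Rm'/M$ boxes, and so receives at most $Rm'/Q\le m'$ sequences. We place them in distinct intervals. By (6) and $R/Q\ge1-2\zeta$, the number of filled intervals is at least
$$\beta M/Q-\beta-\xi|E|\ge(1-5\zeta)m-\zeta m-\zeta m=(1-7\zeta)m.$$

Finally, we open the last cell of every interval. Every constraint that is not contained in a filled interval now contains an open cell. The number of open cells is at most $7\zeta n+m+\ell\le8n/\ell+\ell$, which is at most $\varepsilon n$ for large $n$. By Lemmas 2 and 7, the cost is at most
$$\frac MQ\sum\text{prices}\le\frac1R\big(Rv+2\zeta Rm\big)\le v+\varepsilon n.$$

All parameters are constants for fixed $\Gamma$, $\varepsilon$ and $L$. A run can be found by exhaustive search among $N_0$ tuples, and a point of the matching polytope can be decomposed into matchings in polynomial time [12]. Both random steps succeed with probability at least $1/2$, and their success can be checked. The construction therefore takes randomized polynomial time. ◀

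### A.3 Proof of Theorem 4

Fix a word $w$ of length $r$ and a set $I$ with $\eta$-locks of every order. We take $|I|=2$ for part (a) and $|I|=3$ for parts (b) and (c). By appending a neutral cell, we may assume that $w$ ends in $\bot$.

**Embedding a set system.** Let $\mathcal A$ be a family of $m$ non-empty sets of size at most $|I|$, with union $Y$. Suppose that the sets are colored such that sets of the same color are disjoint. Take a lock of order $2m$ and level $c$, and index its tuples by the *keys* $(A,0)$ and $(A,1)$ for $A\in\mathcal A$.

For each key $(A,b)$ and each position $i\in[r]$ there is a duty $d(A,b,i)$. For $|A|$ of the positions $i\in I$, the duties $d(A,1,i)$ are the elements of $A$. All other duties are new and distinct, and we call them *private*. The number of duties is
$$n=|Y|+\sum_{A\in\mathcal A}(2r-|A|),\qquad\text{so that}\quad rm\le n\le2rm.$$

For each set of color $\gamma$, the schedule contains a *stretch* of $r$ cells with labels $(\gamma,1),\dots,(\gamma,r)$. Label $(\gamma,i)$ has type $w_i$. It admits the duties $d(A,b,i)$ with $A$ of color $\gamma$, and gives them the attribute $u^{(A,b)}_i$. This is well defined because sets of the same color are disjoint. The stretches are followed by $n-rm$ *spare* cells of type $\bot$, which share one label and admit exactly the private duties.

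Every constraint lies within one stretch. Put $B=mc+1$. If every stretch receives the $r$ duties of a single key, then the total penalty is at most $B$ by (L2).

▶ **Lemma 9.** *Put $\omega=4+3(2+|\Gamma|r)/\eta$. If $\delta n\ge1$ and some $\delta$-roster costs at most $B+\delta n$, then $\mathcal A$ contains disjoint sets that cover all but at most $\omega\delta n$ elements of $Y$.*

**Proof.** At most $\delta n$ stretches contain an open cell, and at most $\delta n$ duties are unused. Let $f$ be the number of fully assigned stretches whose keys are not constant on $I$. By (L1) and (L3),
$$(m-\delta n)c+\eta f\le mc+1+\delta n.$$
Since $c\le|\Gamma|r$, this gives $f\le(2+|\Gamma|r)\delta n/\eta$.

Consider any other fully assigned stretch that contains an element of $Y$. Its keys on $I$ all equal some $(A,1)$, so the elements it contains are exactly those of $A$. The sets obtained in this way are disjoint. An element that they miss is unused, or lies in one of at most $\delta n+f$ exceptional stretches, each of which contains at most three elements. ◀

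**Part (a).** Let $\mathcal A$ consist of the edges of $\nu$ disjoint triangles, with three colors. Then $m=3\nu$ and $n\le6r\nu$. Disjoint edges miss at least $\nu$ elements. If $\delta<1/(6r\omega)$ and $\nu$ is large, Lemma 9 shows that every $\delta$-roster costs more than $B+\delta n$.

Assume also that $\delta<1/(6r^2)$, and let $K$ have clusters of at most $\delta n$ cells. Call the stretches and the spare cells *units*. A unit shares a cluster with at most $r\delta n<\nu$ other units. We can therefore number the units greedily by residues modulo $\nu$, such that units meeting a common cluster have different numbers. Add one uniformly random residue to all numbers, and read the result as the index of a triangle.

A stretch now takes the edge $A$ of its own color in its triangle, and receives the duties of $(A,0)$ or $(A,1)$ with equal probability. A spare cell receives a uniformly random private duty of its triangle. This random assignment never repeats a duty within a cluster, and its total penalty is at most $B$.

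Each key is used $1/2$ times in expectation, so each element is used once in expectation. There are $3\nu(r-1)$ spare cells and $6\nu(r-1)$ private duties. Each private duty is therefore used $1/2$ times by stretches and $1/2$ times by spare cells. The distributions of the assignment on the clusters and on the constraints thus form a feasible solution, and $\bar v_K\le B$.

**From formulas to set systems.** A *formula* consists of $\nu$ clauses, each a satisfiable Boolean predicate on three variables. Every variable occurs in at least one and at most $\Delta$ clauses. We use two known results, each for suitable positive constants $\Delta$, $\sigma$ and $\alpha$.

- (F1) It is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least $\sigma\nu$ clauses [9].
- (F2) There are arbitrarily large formulas in which every assignment violates at least $\sigma\nu$ clauses, but which have *consistent local distributions* [11, 23]. That is, each set $V$ of at most $\alpha\nu$ variables has a distribution $\mu_V$ on assignments that satisfy all clauses within $V$, and $\mu_V$ is the marginal of $\mu_{V'}$ whenever $V\subseteq V'$.

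The cited papers prove (F2) for random parity equations with a large constant number of equations per variable. The bound $\Delta$ is obtained by deleting the small fraction of equations that contain a variable of very high degree. This preserves both properties, with adjusted constants.

Given a formula, introduce an element $C$ for each clause, and an element $(C,\chi)$ for each variable $\chi$ of $C$. For each variable $\chi$, and for each satisfying assignment $\tau$ of each clause $C$, define
$$E_\chi=\{(C,\chi):\chi\in C\},\qquad E_{C,\tau}=\{C\}\cup\{(C,\chi):\tau(\chi)=1\}.$$
We replace each of these sets $\{e_1,\dots,e_p\}$ by a *ring*, as in the classical reduction to three-dimensional matching [10]. The ring has new elements $f_i,f'_i$, triples $\{e_i,f_i,f'_i\}$ and pairs $\{f'_i,f_{i+1}\}$, with indices modulo $p$. Disjoint sets that cover all its new elements include either all its triples or all its pairs. We call the ring *on* or *off*, respectively.

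Let $\mathcal A$ consist of all triples and pairs. Then $\nu\le m\le70\nu$. Each element lies in at most eight sets, so 22 colors suffice. The embedded instance has at most $22r+1$ labels and $n\le140r\nu$ cells.

Suppose that disjoint sets miss $z$ elements. Set $\chi=0$ exactly when the ring of $E_\chi$ is on. Consider a clause $C$ for which the element $C$, the elements $(C,\chi)$, and the new elements of the rings of all $E_{C,\tau}$ and all $E_\chi$ with $\chi\in C$ are covered. Exactly one $E_{C,\tau}$ is on. Since $(C,\chi)$ is covered exactly once, $E_\chi$ is on if and only if $\tau(\chi)=0$. Hence $C$ is satisfied. A missed element affects at most $\Delta$ clauses, so at most $\Delta z$ clauses are violated.

Take $\delta<\sigma/(140r\omega\Delta)$. By Lemma 9, if $\nu$ is large and every assignment violates at least $\sigma\nu$ clauses, then
$$\text{every $\delta$-roster costs more than }B+\delta n. \tag{7}$$

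Conversely, a truth assignment turns on the ring of $E_\chi$ if $\chi=0$, and the ring of $E_{C,\tau}$ if it agrees with $\tau$. It turns off all other rings, and thereby *chooses* sets of $\mathcal A$. Identify the stretches with the sets $A$. Index the spare cells by the elements $e\in Y$ and by the pairs $(A,i)$ for which $d(A,1,i)$ is private. Assign duties as follows.

- Stretch $A$ receives the duties of $(A,1)$ if $A$ is chosen, and those of $(A,0)$ otherwise.
- Spare cell $(A,i)$ receives whichever of $d(A,0,i)$ and $d(A,1,i)$ is not in the stretch.
- Spare cell $e$ receives $d(A,0,i)$, where $A$ is the chosen set containing $e$ and $e=d(A,1,i)$.

This assignment is local. For each set $A$, the variables of one clause decide whether $A$ is chosen. For each element $e$, the variables of one clause decide which sets containing $e$ are chosen, and exactly one is chosen if that clause is satisfied. Call these the *home clauses* of $A$ and $e$.

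Give stretch $A$ and the spare cells $(A,i)$ the home clause of $A$, and spare cell $e$ that of $e$. Give the duties $d(A,0,i)$ and $d(A,1,i)$ the home clause of $e$ if $d(A,1,i)=e\in Y$, and that of $A$ otherwise. We obtain the following property.

(H) A satisfying assignment of the home clause of a cell determines its duty. A satisfying assignment of the home clause of a duty determines exactly one cell that receives it. The two descriptions agree on any assignment that satisfies both clauses.

**Part (c).** By (H), a satisfiable formula gives a complete roster of cost at most $B$. If $\Gamma$ is effective, the penalty tables and $B$ can be computed in polynomial time. The claim follows from (F1) and (7).

**Part (b).** Take a formula from (F2), and assume also that $\delta\le\alpha/(840r)$. The home clauses of any $2\delta n$ cells and duties then involve at most $\alpha\nu$ variables. Let $K$ have clusters of at most $\delta n$ cells. For a set of cells and duties, we use the local distribution on the variables of their home clauses.

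Let $x^k$ be the resulting distribution of the duties in cluster $k$, and define the distribution of each constraint in the same way. By consistency, their single-cell marginals agree. The cells of a stretch always receive a single key, so all penalties are finite and the objective is at most $B$.

No duty $d$ is repeated within $k$. Otherwise, we could extend the assignment to the home clause of $d$ and contradict (H). Furthermore, the probability that $k$ receives $d$ can be computed, for every $k$, from the distribution on the home clause of $d$. By (H) these probabilities sum to one, which is (3).

Now let $X$ be a set of at most $\delta n$ duties, of odd size. Use the local distribution for $X$, and let $n_k$ be the number of duties of $X$ that cluster $k$ receives. Consistency with the distribution for $k$ and $X$ together shows that $n_k$ is distributed as $|s\cap X|$ under $x^k$. By (H), $\sum_kn_k=|X|$ in every outcome, and so $\sum_k\lfloor n_k/2\rfloor\le(|X|-1)/2$. Taking expectations gives (4). Thus $\bar v^{\delta n}_K\le B$, and (7) completes part (b).

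**Effectiveness.** Suppose that the rules take finitely many values. Then so does $G_w$. In a lock of large order, all tuples $u^z$ therefore attain the minimum cost over the crossovers, and no crossover that is non-constant on $I$ does.

Apply Ramsey's theorem as in Appendix A.1, with the exact penalties of all rule occurrences as colors. This gives arbitrarily long lists with the same property, in which these penalties depend only on the shape of the crossover. There are finitely many tables of penalties by shape, so one table occurs for lists of every length. These lists are locks. Their level is the minimum cost in the table, and $\eta$ can be any fixed positive number not exceeding the gap to the next larger cost. The fixed table yields all required data in polynomial time. ◀

### A.4 Proof of Theorem 6

Suppose first that a cut $(A,A')$ separates two positions of $I$ and is crossed by at most one edge $q$. Consider $\eta$-locks on $I$ of order $N\to\infty$. At each tuple $u^z$, the penalties of the sharp occurrences lie in $[0,1]$, and the smooth coordinates lie in a compact set. By the pigeonhole principle, there are $z\ne z'$ for which all these quantities differ by $o(1)$. If $q$ exists, name the two indices such that the coefficients of $q$ in $A$ have no larger sum in $u^z$ than in $u^{z'}$.

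Take $A$ from $u^z$ and $A'$ from $u^{z'}$. The penalty of $q$ is at most its penalty at $u^{z'}$, by monotonicity. Every other sharp occurrence lies on one side of the cut, so its penalty is within $o(1)$ of that at $u^{z'}$. The same holds for the smooth occurrences, by uniform continuity. The crossover thus costs at most $c+o(1)$, contradicting (L3). Hence $I$ is not lockable.

For the converse, start from the partition of the positions into singletons. A *cycle* consists of $p\ge2$ distinct parts $P_1,\dots,P_p$ and distinct edges $q_1,\dots,q_p$, such that $q_a$ meets $P_a$ and $P_{a+1}$, with indices modulo $p$. As long as there is a cycle, merge its parts. Let $h$ be the number of steps.

At the end, the incidence graph of parts and edges is a forest. Any two parts are then separated by a cut crossed by at most one edge: if they are connected in the forest, remove an edge of $H_w$ on the path between them. So each doubly connected class lies in one final part, and it suffices to lock the final parts.

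Fix $N\ge2$. For each edge $q$ we build an integer linear form $F_q(j)$, starting from zero. For the cycle of step $e$ and each of its edges $q_a$, choose $i\in q_a\cap P_a$ and $i'\in q_a\cap P_{a+1}$, and add $N^{h-e}(j_i-j_{i'})$ to $F_{q_a}$. All forms vanish on constant vectors $j$.

Suppose that $j\in[N]^r$ is not constant on some final part. Let $e$ be the first step that creates a part on which $j$ is not constant. The terms of earlier steps vanish. The differences $j_i-j_{i'}$ around cycle $e$ sum to zero and are not all zero, so one of them is at least one. Each later step adds at most one term to the corresponding edge $q$, and hence
$$F_q(j)\ge N^{h-e}-(N-1)\sum_{e'>e}N^{h-e'}=1.$$

Let $b_q$ be a jump of the function $\varphi_q$ of edge $q$. Different occurrences use different coordinates. We can therefore choose $u^1,\dots,u^N$ such that the coefficients of $q$ at the crossover $u(j)$ sum to
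$$b_q+\theta\big(F_q(j)-\tfrac12\big),$$
for a small $\theta>0$. We keep all smooth coordinates constant. Let $c_0$ be $\sum_q\varphi_q(b_q-)$ plus the constant smooth penalties. Let $\eta_0$ be the minimum of one and the jump sizes $\varphi_q(b_q+)-\varphi_q(b_q-)$.

Every tuple $u^z$ costs at most $c_0$. As $\theta\to0$, every crossover costs at least $c_0-o(1)$, and a crossover that is not constant on some final part costs at least $c_0+\eta_0-o(1)$. For small $\theta$, taking the minimum cost of a crossover as the level gives an $(\eta_0/2)$-lock of order $N$ on every final part. Since $\eta_0$ does not depend on $N$, every final part is lockable. ◀
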